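# The Exchange Rate between Price Changes and Arrival Data in Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract** Customers arrive as a Poisson process of intensity $n\lambda(t)$ and buy with probability $q(p)$ at price $p$. Both functions are unknown, $\lambda$ has Hölder smoothness $\beta\ge0$, and the price may change at most $S$ times. We determine the cost of observing sales but not arrivals. It amounts to replacing the market size $n$ by $N=\min\{n,Sn^{2\beta/(2\beta+1)}\}$ if $\beta>0$, and by $N=S\log^3(en/S)$ if $\lambda$ is merely bounded. The smallest detectable revenue difference between two prices is of exact order $N^{-1/2}$. With ample inventory, so is the minimax regret for smooth, strongly concave revenue. Up to logarithms, the minimax regret is $N^{-1/2}$ for regular demand, and $N^{-1/3}+S^{-1}$ when $q$ is only bi-Lipschitz. These last two rates are attained without knowledge of $\beta$. With scarce inventory, no number of price changes can replace arrival data.

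**Keywords** dynamic pricing · unobserved no-purchases · limited price changes · switchback experiments · minimax regret

**Mathematics Subject Classification** 90B05 · 62G20 · 62L05 · 60G55

## 1 Introduction

### 1.1 Background

Sales depend on how many customers come and on what fraction of them buy. Avramidis (2020) asked what a seller gains by counting the customers who come. For a constant arrival rate, he found that the counts improve the efficiency of demand estimation by the constant factor $1/(1-q(p))$. His regret bounds with and without the counts have the same order. He proposed time-varying arrival rates as a subject for further work.

Time variation changes the nature of the question. If sales fall after a price increase, the cause may be the price or the traffic. A seller who counts arrivals can tell which. A seller who does not can alternate two prices so quickly that both meet the same traffic. Few sellers, however, can change prices at will. We therefore ask how many price changes make up for the missing counts.

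### 1.2 Overview of the Main Contributions

1. We bound the information that any sales-only policy can collect with $S$ price changes, even if it times the changes adaptively and at random (Theorem 1).
2. We give tests that attain this bound up to a constant (Theorem 2). Under $\beta$-smooth traffic, one price change is worth $n^{2\beta/(2\beta+1)}$ counted customers, until the total reaches $n$. Under arbitrary bounded traffic, it is worth $\log^3(en/S)$ customers.
3. We obtain the minimax regret, with and without arrival data, for three classes of demand (Theorem 3). For smooth demand, the order $n^{-1/2}$ is attainable with polylogarithmically many changes if arrivals are counted. Otherwise, order $n^{1/(2\beta+1)}$ changes are necessary and sufficient.
4. We show that scarce inventory can force non-vanishing regret on every sales-only policy, even when demand is linear and the expected total traffic is known (Theorem 4).

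### 1.3 Related Literature

For stationary demand and finite inventory, Besbes and Zeevi (2009) and Avramidis (2020) obtain regret $n^{-1/4}$. Wang et al. (2014) obtain $n^{-1/2}$ under smoothness, and Babaioff et al. (2015) and Badanidiyuru et al. (2018) obtain $n^{-1/3}$ without it. All these rates are up to logarithms. Limits on the number of changes are studied, under stationarity, by Cheung et al. (2017) and Simchi-Levi et al. (2019). A time-varying volume that multiplies all rewards appears in Lyu and Cheung (2023), where it is observed, and in Lykouris et al. (2020), where it is hidden. Neither limits switching.

The closest work is Dekel et al. (2014) on adversarial bandits with switching costs; see Altschuler and Talwar (2018) for switching budgets. Dekel et al. hide the gap between actions behind a multi-scale random walk common to all actions. We borrow this idea, and the cube of the logarithm is implicit in their lower bound. Their walk is discontinuous. To treat smooth traffic, we cancel each price change by splines that start only after the change has occurred. We also show, by a new test, that the cube of the logarithm is attainable. To our knowledge, neither the matching test nor the rates for $\beta>0$ were known.

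Our upper bounds use several existing ideas. Designs that cancel polynomial trends go back to Cox (1951), and randomized switchbacks are analyzed by Bojinov et al. (2023). The rate $n^{-\beta/(2\beta+1)}$ for one jump at a fixed location is familiar from regression discontinuity (Porter 2003). That a bounded sequence cannot oscillate strongly at most scales underlies selective prediction (Drucker 2013; Qiao and Valiant 2019), where averaging gains one logarithm. Our three-point search follows Agarwal et al. (2013). The narrow revenue peaks in Section 5 follow Kleinberg and Leighton (2003).

**The Remainder of this Paper.** Section 2 formulates the problem and Section 3 describes the methods. Sections 4 and 5 treat estimation and pricing. Section 6 concludes, and Section 7 proves three auxiliary lemmas.

## 2 Problem Formulation and Background

**Model of Demand and Basic Assumptions.** The horizon is $[0,1]$. Prices lie in $[\underline p,\overline p]$, where $0<\underline p<\overline p$. Inventory is unlimited, except in §5.2.

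**Assumption 1** *(a) Arrivals form a Poisson process of intensity $n\lambda(t)$. A customer who meets price $p$ buys with probability $q(p)$, independently of all else.*

*(b) The function $\lambda$ belongs to $\mathcal L_\beta$. Here $\mathcal L_0$ consists of all measurable $\lambda:[0,1]\to[1/2,2]$. For $\beta>0$, we also require the derivative of order $\lceil\beta\rceil-1$ to be Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant 1.*

Put $r(p):=pq(p)$, and call $G(p):=\max r-r(p)$ the *gap* of $p$. Fix a constant $M$, sufficiently large in terms of $\underline p$ and $\overline p$. We consider three nested classes.

- $\mathcal D$ consists of the decreasing $q$ with $M^{-1}|p-p'|\le|q(p)-q(p')|\le M|p-p'|$, as in Avramidis (2020).
- $\mathcal D_{\rm reg}$ consists of the $q\in\mathcal D$ for which $d\mapsto d\,q^{-1}(d)$ is concave.
- $\mathcal D_{\rm sm}$ consists of the $q\in\mathcal D_{\rm reg}$ for which $r$ is twice differentiable, satisfies $-M\le r''\le-M^{-1}$, and has an interior maximizer.

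**Policies.** A policy produces a left-continuous, piecewise constant price process $(p_t)$ with at most $S$ jumps. It is adapted to the observations and to an independent random seed. A *sales-only* policy observes the sale times. An *arrivals-and-sales* policy also observes the arrival times.

Put $m:=n^{2\beta/(2\beta+1)}$. For a time window of length $\tau$ and $1\le S\le n\tau$, define the *effective size*

$$
N(\tau,S):=\begin{cases} n\tau & \text{arrivals and sales},\\ \min\{n\tau,\ Sm\} & \text{sales only},\ \beta>0,\\ S\log^3(en\tau/S) & \text{sales only},\ \beta=0.\end{cases} \tag{1}
$$

Write $N:=N(1,S)$. A statement involving $N$ covers both kinds of policy.

**Estimation Problem.** Fix two distinct interior prices $p,p'$. A *test* is a policy followed by a guess of which price has the larger $r$. The *resolution* $\delta^*$ is the infimum of the $\delta$ for which some test is correct with probability at least $3/4$, for all $\lambda\in\mathcal L_\beta$ and all $q\in\mathcal D$ with $|r(p)-r(p')|\ge\delta$.

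**Pricing Problem.** The minimax regret over a class $\mathcal Q$ is

$$
\mathcal R(\mathcal Q):=\inf_\pi\ \sup_{\lambda\in\mathcal L_\beta,\ q\in\mathcal Q}\mathbb E\int_0^1\lambda(t)G(p_t)\,dt .
$$

The expectation is the revenue lost relative to a fully informed seller, divided by $n$.

**Notation.** Positive constants $c,C$ may change from line to line. They depend only on $\beta,M,\underline p,\overline p$ and on quantities declared fixed, never on $n$ or $S$. We write $a\asymp b$ if $cb\le a\le Cb$, and TV for total variation distance. Put $\ell:=\lceil\log n\rceil$.

## 3 Estimation and Pricing Methods

The three methods below compare prices $p$ and $p'$. Put $\delta:=r(p)-r(p')$. Counts of price changes include the change made when a method starts.

**Method A$(\tau)$.** Post each price for time $\tau/2$. As in Avramidis (2020), estimate its purchase probability by sales divided by arrivals, with $0/0:=0$. Return $\overline D:=p\widehat q(p)-p'\widehat q(p')$.

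**Method B$(k,h,g)$.** Let $\varphi_g(u)$ be the sign of $U_g(2u-1)$, where $U_g$ is the Chebyshev polynomial of the second kind. Use $k$ consecutive blocks of length $h$. In block $i$, say $[t,t+h]$, draw a fair sign $s_i$. At time $t+uh$, post $p$ if $s_i\varphi_g(u)=1$, and $p'$ otherwise. Put

$$D_i:=\frac{2}{nh}\,(\text{block revenue at }p-\text{block revenue at }p'),$$

and return the average $\overline D$. The method makes at most $k(g+1)$ changes.

The function $\varphi_g$ is orthogonal on $[0,1]$ to all polynomials of degree less than $g$. Indeed, with $2u-1=\cos\vartheta$, this says that the square wave $\operatorname{sign}\sin((g+1)\vartheta)$ is orthogonal on $[0,\pi]$ to $\sin\vartheta,\dots,\sin g\vartheta$. Taking the mean of $D_i$ given the signs, we obtain

$$
D_i=\delta\lambda_i+s_i\zeta_i+e_i,\qquad \zeta_i:=(r(p)+r(p'))\int_0^1\lambda(t+uh)\varphi_g(u)\,du. \tag{2}
$$

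Here $\lambda_i\in[1/2,2]$ is the block average of $\lambda$. Given the signs, the $e_i$ are independent and centered, with variance at most $C/(nh)$. We always have $|\zeta_i|\le4\overline p$. By Taylor's theorem,

$$
|\zeta_i|\le Ch^\beta\quad\text{if } g\ge\beta. \tag{3}
$$

**Method C$(\tau,S)$.** Let $L$ be the largest integer with $216^L\le n\tau/S$. Divide the window into $\lfloor S/2\rfloor$ equal periods, and each period into $2\cdot6^L$ equal cells. Do the following independently in each period.

*Step 1.* Let $J_0$ be a run of $6^L$ consecutive cells whose first cell is uniform among the first $6^L$ cells. For $j=1,\dots,L$, cut $J_{j-1}$ into six equal parts, which form a left and a right triple. Select a triple by a fair coin, and call its parts $J_j^-,J_j,J_j^+$, from left to right.

*Step 2.* Draw a fair sign $s$. If $s=1$, post $p$ until the end of the cell $J_L$, and $p'$ afterwards. If $s=-1$, reverse the order.

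*Step 3.* Retain each sale with probability equal to its price divided by $\overline p$. Let $X_i$ be the retained count in cell $i$, and put $W(J):=\sum_{i\in J}(1+X_i)^L$. Put

$$V_j:=\frac{W(J_j^+)-W(J_j^-)}{W(J_j^+)+W(J_j^-)},$$

and let $V_j'$ be the same contrast for the triple that was not selected. The period's score is $T:=s\sum_{j=1}^L(V_j-V_j')$.

Guess $p'$ if the sum of the scores is positive, and $p$ otherwise.

Thus one price change is read at $L$ scales. Each $V_j$ straddles the change, and $V_j'$ is a placebo that does not. Taking $L$-th powers amplifies the effect of the price by a factor $L$.

**Duel$(\Delta,k_0)$.** Let $C_1$ and $A$ be the constants of Lemma 2. Take $\Delta\le1$ and $k_0\ge A\ell$, and put

$$\tau(\Delta):=\frac{2A\ell^2}{n\Delta^2},\qquad k:=\min\{k_0,\lceil A\ell/\Delta^2\rceil\},\qquad \gamma:=C_1\sqrt{\ell/k}.$$

With sales only, run B$(k,\tau(\Delta)/k,\ell)$ and set $w:=\Delta+\gamma\max_i|D_i|$. With arrivals, run A$(\tau(\Delta))$ and set $w:=\Delta$. The duel is *decided* if $|\overline D|>w$, and the sign of $\overline D$ then names the winner. An undecided duel is *close* if $w\le2\Delta$, and *blurred* otherwise.

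We use one pricing algorithm for each class. Each stops when the horizon ends.

**ALGORITHM SM.**

*Step 1. Initialization.* Put $J:=[\underline p,\overline p]$ and $\rho:=3/4$. Let $I$ be the largest integer with $\rho^{2I}\ge C_2N^{-1/2}$, where $C_2$ is a large constant. Put $\tau_j:=c_0\rho^{3j}$, with $c_0$ such that $\sum_{j\ge1}(8j+1)\tau_j=1/2$. Put $S_j:=\max\{S_0,\lfloor\tau_jS\rfloor\}$, with $S_0$ from Proposition 1.

*Step 2. Learning.* For $j=I,I-1,\dots,1$, compare the first and third quartile points of $J$ by $8j+1$ runs of the test of Proposition 1, with parameters $(\tau_j,S_j)$. Remove the outer quarter of $J$ next to the point that loses the majority of runs.

*Step 3. Pricing.* Post the midpoint of $J$.

**ALGORITHM REG.**

*Step 1. Initialization.* Put $J:=[\underline p,\overline p]$ and $k_0:=\lfloor S/(10\ell^3)\rfloor$.

*Step 2. Learning.* Play at most $2\ell$ rounds. In a round, let $p_1<p_2<p_3$ be the quartile points of $J$. For $\Delta=1,1/2,\dots$, run Duel$(\Delta,k_0)$ on $(p_1,p_2)$ and on $(p_2,p_3)$, continuing as long as both are close. If one is decided, remove the part of $J$ beyond its loser, on the side away from its winner, and begin a new round. If neither is decided and one is blurred, go to Step 3.

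*Step 3. Pricing.* Post the midpoint of $J$.

**ALGORITHM LIP.**

*Step 1. Initialization.* Make $\underline p$ the *incumbent*. Let $\kappa^*$ be the largest power of two not exceeding $\min\{n^{1/3},S/(\log n)^5\}$.

*Step 2. Learning.* In stage $\kappa=1,2,4,\dots,\kappa^*$, take in turn the midpoints of $\kappa$ equal subintervals of $[\underline p,\overline p]$. Match each against the incumbent in Duel$(\Delta,\lfloor S/(10\kappa\ell^3)\rfloor)$ for $\Delta=1,1/2,\dots,1/\kappa$, continuing as long as the duels are close. A midpoint that wins becomes the incumbent.

*Step 3. Pricing.* Post the incumbent.

Algorithms REG and LIP do not use $\beta$.

## 4 Results on Estimation

### 4.1 What the Tests Achieve

**Proposition 1** *Fix $r_0>0$. There are constants $S_0,C$ with the following property. Let $S_0\le S\le n\tau$. In any window of length $\tau$, there is a test with at most $S$ changes that is correct with probability at least $3/4$ whenever $r(p),r(p')\ge r_0$ and $|\delta|\ge CN(\tau,S)^{-1/2}$.*

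**Proof of Proposition 1.** With arrivals, use Method A. If $S_0$ is large, each price meets at least $n\tau/8$ customers with probability at least $0.99$. Given such counts, $\overline D$ has mean $\delta$ and variance at most $C/(n\tau)$. Chebyshev's inequality gives the claim.

With sales only and $\beta>0$, use Method B with $g=\lceil\beta\rceil$, $k=\lfloor S/(g+1)\rfloor$ and $h=\min\{\tau/k,m/n\}$. Then $h^{2\beta}\le1/(nh)$ and $nhk\asymp N(\tau,S)$. By (2), the mean of $\overline D$ has the sign of $\delta$ and magnitude at least $|\delta|/2$. By (3), its variance is at most $C/(nhk)$. Apply Chebyshev's inequality again.

Let $\beta=0$. If $n\tau/S$ is below a large constant, then $N(\tau,S)\asymp S$. Method B with $g=1$, $k=\lfloor S/2\rfloor$ and $h=\tau/k$ has variance at most $C/S$, which suffices.

Otherwise use Method C. By symmetry, assume that $\theta:=\log(r(p')/r(p))>0$, and put $\bar\theta:=\min\{\theta,1/L\}$. Lemma 1 shows that each score satisfies

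$$\mathbb ET\ge cL^2\bar\theta,\qquad \mathbb ET^2\le C(L+L^4\bar\theta^2).$$

The scores are independent, so the error probability is at most

$$\frac{C}{SL^3\bar\theta^2}+\frac CS\ \le\ \frac{C}{SL^3\theta^2}+\frac{2C}{S}.$$

Since $\theta\ge|\delta|/\overline p$ and $SL^3\asymp N(\tau,S)$, the claim follows. □

### 4.2 The Information in $S$ Price Changes

**Theorem 1** *Let $1\le S\le n$, and fix a compact subinterval of $(0,1)$. There are a constant $c_*>0$ and a prior on $\mathcal L_\beta$ with the following property. Let $q_0,\dots,q_K$ take values in that subinterval, and suppose that for some $\varepsilon\le1$,*

$$\sum_{i=1}^K\log^2\frac{q_i(p)}{q_0(p)}\le\varepsilon^2\ \text{ for all }p,\qquad N\varepsilon^2\le c_*K .$$

*For any policy with at most $S$ changes, let $P_i$ be the law of the seed and the observations when $q=q_i$ and $\lambda$ is drawn from the prior. Then $K^{-1}\sum_{i=1}^K\mathrm{TV}(P_0,P_i)\le1/4$.*

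The prior is drawn before selling starts and does not react to the policy.

**Proof of Theorem 1.** If $N=n$, take $\lambda\equiv1$. Even with arrivals observed, the Kullback–Leibler divergence of $P_0$ from $P_i$ is at most $Cn\,\mathbb E_0\int(q_i(p_t)-q_0(p_t))^2dt$. These divergences sum to at most $Cn\varepsilon^2$, and Pinsker's inequality gives the result. It remains to treat sales-only policies with $N=Sm$ or $\beta=0$.

*Step 1. The prior.* Let $B$ be the cardinal B-spline of order $b:=\lceil\beta\rceil+2$. It is nonnegative, supported on $[0,b]$, and $\lceil\beta\rceil$ times continuously differentiable. It satisfies (Chui 1992, Chapter 4)

$$\sum_{j\in\mathbb Z}B(t-j)=1,\qquad B(t)=\sum_{l=0}^bv_lB(2t-l),\qquad v_l:=2^{1-b}\binom bl. \tag{4}$$

The $v_l$ with even $l$ sum to one, and so do those with odd $l$. Put $B_{kj}(t):=B(2^kt-j)$ and

$$\log\lambda(t):=\sum_{k=k_-}^{k_+}a_k\sum_{-b<j<2^k}\xi_{kj}B_{kj}(t),$$

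where the $\xi_{kj}$ are independent with density $f(z):=\cos^2(\pi z/2)$ on $[-1,1]$. For a small constant $a>0$, the parameters are as follows.

- If $\beta>0$, take $k_-=0$, $k_+=\lfloor\log_2(n/m)\rfloor$ and $a_k=a2^{-\beta(k+k_+)/2}$.
- If $\beta=0$, take $k_-=\lfloor\log_2S\rfloor$, $k_+=\lfloor\log_2n\rfloor$ and $a_k=a/(k_+-k_-+1)$.

The inner sum at level $k$ has Hölder norm of order $\beta$ at most $C2^{k\beta}$; for $\beta=0$, read the supremum norm. In both cases $\sum_ka_k2^{k\beta}\le Ca$. Hence $\lambda\in\mathcal L_\beta$ surely if $a$ is small. In both cases we also have

$$S\Big(n2^{-k_+}+\sum_ka_k^{-2}\Big)\le CN. \tag{5}$$

*Step 2. A non-anticipating expansion of the signal.* Fix $i$, and put $\mu(t):=\log(q_i(p_t)/q_0(p_t))$, with $p_t:=p_0$ for $t<0$. Define $Q_k\mu:=\sum_j\mu(j2^{-k})B_{kj}$. Put $c_{kj}:=\mu(j2^{-k})$ for $k=k_-$, and

$$c_{kj}:=\mu(j2^{-k})-\sum_{l\equiv j\ (\mathrm{mod}\ 2)}v_l\,\mu((j-l)2^{-k})\qquad\text{for }k>k_-.$$

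By (4), $\sum_jc_{kj}B_{kj}=Q_k\mu-Q_{k-1}\mu$ for $k>k_-$. Therefore

$$\sum_{k,j}c_{kj}B_{kj}=Q_{k_+}\mu\quad\text{on }[0,1]. \tag{6}$$

The coefficient $c_{kj}$ is known at time $j2^{-k}$, and $B_{kj}$ vanishes up to that time. In particular, $\xi_{kj}$ is independent of the seed and of the sales up to that time.

*Step 3. Enlarging the record.* At time $\max\{0,j2^{-k}\}$, append a variable $z_{kj}$ to the record, breaking ties in a fixed order. The policy does not use these variables. Under $q_0$, put $z_{kj}:=\xi_{kj}$. Under $q_i$, put $z_{kj}:=\xi_{kj}+c_{kj}/a_k$. Given the earlier record, $z_{kj}$ then has density $f$ under $q_0$, and density $f(\cdot-c_{kj}/a_k)$ under $q_i$. By (6), the two sale intensities, as functions of the record, are

$$I_0(t)=nq_0(p_t)\exp\Big(\sum_{k,j}a_kz_{kj}B_{kj}(t)\Big),\qquad I_i(t)=I_0(t)\,e^{\mu(t)-Q_{k_+}\mu(t)} .$$

Enlarging the record cannot decrease total variation. Lemma 3 therefore gives

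$$\mathrm{TV}(P_0,P_i)\le\frac18+128\,\mathbb E_0H_i,\qquad H_i:=2\sum_{k,j}\frac{c_{kj}^2}{a_k^2}+\frac12\int_0^1\big(\sqrt{I_0}-\sqrt{I_i}\big)^2dt. \tag{7}$$

*Step 4. Only price changes contribute.* Now regard $\mu(t)$ and $c_{kj}$ as vectors indexed by $i$. The Euclidean norm of $\mu(t)$ is at most $\varepsilon$. Hence the norms of $c_{kj}$ and of $\mu(t)-Q_{k_+}\mu(t)$ are at most $2\varepsilon$.

For $k>k_-$, the vector $c_{kj}$ vanishes unless the price changes in $[(j-b)2^{-k},j2^{-k}]$. So at most $(b+1)S$ coefficients at level $k$ are nonzero. The same count holds at level $k_-$, since $2^{k_-}\le S$.

Likewise, $\mu(t)-Q_{k_+}\mu(t)$ vanishes unless the price changes in $[t-b2^{-k_+},t]$. Such times $t$ have total measure at most $bS2^{-k_+}$. Under $q_0$ we have $I_0\le2n$. Using (5), we conclude that almost surely under $q_0$,

$$\sum_iH_i\le C\varepsilon^2S\Big(\sum_ka_k^{-2}+n2^{-k_+}\Big)\le CN\varepsilon^2 .$$

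Average (7) over $i$, and take $c_*$ small. □

### 4.3 The Exchange Rate

**Theorem 2** *For every $\beta\ge0$ and $S_0\le S\le n$, the resolution satisfies $\delta^*\asymp N^{-1/2}$.*

**Proof of Theorem 2.** On $\mathcal D$ we have $q(p)\ge(\overline p-p)/M$, so Proposition 1 gives the upper bound.

For the lower bound, take $q_\pm(y):=\underline p/(2(y\pm\varepsilon))$ with $\varepsilon=cN^{-1/2}$. These functions lie in $\mathcal D$. They rank $p$ and $p'$ oppositely, with revenue differences of order $\varepsilon$, and $|\log(q_+/q_-)|\le C\varepsilon$. For small $c$, Theorem 1 with $K=1$ bounds their total variation by $1/4$. A test that is correct with probability $3/4$ under both would make it at least $1/2$. □

**Remark 1.** For comparing prices, the efficiency gain from arrival data is thus of order $n/N$. It is unbounded exactly when $S/n^{1/(2\beta+1)}$ is not bounded away from zero. The proof of Theorem 1 does not use the fact that prices are real numbers. It applies equally to assortments, or to any other treatment that thins a common stream of arrivals.

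## 5 Results on Pricing

### 5.1 Minimax Regret with Ample Inventory

**Theorem 3** *Let $\beta\ge0$. For all sufficiently large $n$ and all $(\log n)^5\le S\le n$:*

*(a)* $\mathcal R(\mathcal D_{\rm sm})\asymp N^{-1/2}$;

*(b)* $cN^{-1/2}\le\mathcal R(\mathcal D_{\rm reg})\le C(\log n)^4N^{-1/2}$;

*(c)* $c(N^{-1/3}+S^{-1})\le\mathcal R(\mathcal D)\le C(\log n)^5(N^{-1/3}+S^{-1})$.

*The upper bounds are attained by Algorithms SM, REG and LIP, respectively.*

**Proof of Theorem 3.** Since $\lambda\in[1/2,2]$, it suffices to bound $\mathbb E\int_0^1G(p_t)\,dt$.

*Step 1. Lower bounds in (a) and (b).* Let $q_0(p):=1-p/(\underline p+\overline p)$, whose optimal price $p^*$ is the midpoint of the price interval. Fix a smooth, compactly supported $\psi$ with $\psi(0)=0$, $\psi'(0)>0$ and $\sup|\psi''|$ small. Put

$$q_1(p):=q_0(p)+\varepsilon\psi\big((p-p^*)/\sqrt\varepsilon\big),\qquad\varepsilon:=cN^{-1/2}.$$

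Concavity of $d\,q^{-1}(d)$ is equivalent to $qq''\le2(q')^2$. As $q_1$ is close to $q_0$ in $C^2$, both lie in $\mathcal D_{\rm sm}$.

The revenue of $q_1$ has slope of order $\sqrt\varepsilon$ at $p^*$, so the two optimal prices differ by at least $c\sqrt\varepsilon$. Strong concavity then gives $G_0(p)+G_1(p)\ge2c_1\varepsilon$ for all $p$ and some $c_1>0$. Let $E$ be the event that $\int G_0(p_t)dt\ge c_1\varepsilon$. On its complement, $\int G_1(p_t)dt\ge c_1\varepsilon$. Theorem 1 gives $P_0(E)+P_1(E^c)\ge3/4$. Hence the regret is at least $c\varepsilon$ for one of the two functions and some $\lambda\in\mathcal L_\beta$.

*Step 2. Lower bound in (c).* Let $q_0(p):=\underline p/(2p)$, whose revenue is constant. For small $\varepsilon$, put

$$q_i(p):=q_0(p)\exp\Big\{\Big(\varepsilon-\frac{|p-y_i|}{2\overline p}\Big)^+\Big\},\qquad i=1,\dots,K.$$

Choose $K\asymp1/\varepsilon$ centers $y_i$ so that the intervals $Y_i:=\{q_i\ne q_0\}$ are disjoint. Each $q_i$ lies in $\mathcal D$, and its gap outside $Y_i$ is at least $\underline p\varepsilon/2$.

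First take $\varepsilon=cN^{-1/3}$, with $c$ so small that $K\ge4$ and Theorem 1 applies. The events $E_i$ that more than half the horizon is spent in $Y_i$ are disjoint. So the average of $P_i(E_i)$ is at most $1/K+1/4\le1/2$, and some $q_i$ has regret at least $c\varepsilon$.

Next take $\lambda\equiv1$ and $\varepsilon\asymp1/S$, with $K\ge2(S+1)$. The policy posts at most $S+1$ prices. Under $q_0$, some $Y_i$ is therefore never visited with probability at least $1/2$. That event has the same probability under $q_i$, whose regret is thus at least $c/S$.

*Step 3. Upper bound in (a).* Algorithm SM learns for time at most $1/2$ and makes at most $S/2+C\ell^2\le S$ changes. We have $n\tau_j\ge cnN^{-3/4}\ge cn^{1/4}$, so $S_0\le S_j\le n\tau_j$. Since $S_j\ge\tau_jS/2$, (1) gives $N(\tau_j,S_j)\ge c\tau_jN$. For $\beta=0$, this uses that $y\log^3(e/y)$ is increasing on $(0,1]$ up to a constant factor.

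At stage $j$, the interval $J$ has length of order $\rho^{I-j}$. Suppose that it contains the optimal price. Then every price in $J$ has gap at most $C\rho^{2(I-j)}$. By concavity, both tested prices have revenue at least $\max r/4\ge c$.

The optimal price can be removed only if it lies in an outer quarter. In that case the nearer quartile point is better than the other by at least $c\rho^{2(I-j)}$. If $C_2$ is large, this exceeds the threshold $C\rho^{-3j/2}N^{-1/2}$ of Proposition 1. By Hoeffding's inequality, the majority is then wrong with probability at most $e^{-j}\le\rho^{3j}$.

After a removal of the optimal price at stage $j$, all later prices still lie in the interval of that stage. The regret is therefore at most

$$C\rho^{2I}+C\sum_{j=1}^I\rho^{2(I-j)}\big[(8j+1)\tau_j+\rho^{3j}\big]\le C\rho^{2I}\le CN^{-1/2}.$$

*Step 4. Upper bound in (b).* A duel with $\Delta<n^{-1/2}$ would outlast the horizon. So Algorithm REG starts at most $4\ell^2$ duels and makes at most $8\ell^3k_0+1\le S$ changes. Also $k_0\ge A\ell$ for large $n$. We may assume that the conclusions of Lemma 2 hold in every completed duel, at a cost of $C/n$ in regret.

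Revenue is concave in $d=q(p)$, so a decided duel never removes an optimal price. Suppose that a round reaches level $\Delta<1$. Both duels at level $2\Delta$ were close, so $r(p_1)$ and $r(p_3)$ are within $32\Delta$ of $r(p_2)$. On each side of $q(p_2)$, revenue lies below the extension of the chord from the other side. The bi-Lipschitz condition then gives $G(p_2)\le64M^2\Delta$. Thus all three gaps are at most $C\Delta$, which is trivial for $\Delta=1$.

Each duel consequently costs at most $C\Delta\min\{1,\tau(\Delta)\}\le C\ell n^{-1/2}$. After $2\ell$ rounds, the length of $J$ is at most $Cn^{-1/2}$, and so is the final gap. If instead learning ends with a blurred duel, the final gap is at most $C\Delta\le C\ell(k_0m)^{-1/2}$. The regret is at most

$$C\ell^3n^{-1/2}+C\ell^{5/2}(Sm)^{-1/2},$$

where the second term is absent if arrivals are observed. Finally, $N\le Cn$ always, and $N\le C\ell^3Sm$ with sales only. This proves (b).

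*Step 5. Upper bound in (c).* Algorithm LIP has at most $\ell$ stages. Stage $\kappa$ has at most $\kappa\ell$ duels and makes at most $S/(5\ell)$ changes. Again $k_0\ge A\ell$, and we may assume the conclusions of Lemma 2 throughout. In particular, the incumbent's revenue never decreases.

When a midpoint of stage $\kappa$ has finished its duels, its revenue exceeds the incumbent's by at most

$$C/\kappa+C\ell^{5/2}\sqrt{\kappa/(Sm)}.$$

The first term covers a final duel that is close, and the second a blurred one. Some midpoint has gap at most $C/\kappa$.

Put $\omega:=\ell^{5/2}(Sm)^{-1/3}$ with sales only, and $\omega:=0$ with arrivals. Use the last display for $\kappa\le(Sm)^{1/3}$, and monotonicity of the incumbent's revenue for larger $\kappa$. With arrivals, use its first term for all $\kappa$. It follows that during and after stage $\kappa$, the incumbent's gap is at most $C(1/\kappa+\omega)$.

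In a duel at level $\Delta\ge1/\kappa$, both prices thus have gap at most $C(\Delta+\omega)$. Total time is at most one, so the regret is at most

$$C\omega+\frac C{\kappa^*}+C\sum_\kappa\kappa\sum_{\Delta\ge1/\kappa}\Delta\,\tau(\Delta)\ \le\ C\omega+\frac C{\kappa^*}+\frac{C\ell^2(\kappa^*)^2}{n}.$$

The definition of $\kappa^*$ and the bounds on $N$ in Step 4 give (c). □

**Remark 2.** On $\mathcal D_{\rm sm}$, a sales-only seller attains order $n^{-1/2}$ if and only if $S\ge cn^{1/(2\beta+1)}$. With arrivals, $(\log n)^5$ changes suffice for every $\beta$. On $\mathcal D$ there is a threshold at Lipschitz traffic. If $\beta\ge1$, then $(Sm)^{-1/3}\le S^{-1}+n^{-1/3}$, and arrival data gain at most logarithmic factors. If $\beta<1$ and $S\asymp n^{1/3}$, they gain a power of $n$.

### 5.2 Scarce Inventory

The best unconstrained price depends only on ratios of purchase probabilities, which price changes can measure. Rationing a stock also requires their level. Let the stock be $nx$, with sales closed when it runs out. Let $nJ^D$ be the value of the full-information deterministic relaxation (Gallego and van Ryzin 1994).

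**Theorem 4** *For every $\beta\ge0$, there are $x,c>0$ and two models $(\lambda_\pm,q_\pm)$ with the following properties. Each $q_\pm$ is linear, and each $\lambda_\pm\in\mathcal L_\beta$ is infinitely differentiable with $\int_0^1\lambda_\pm=1$. For every $n$, every sales-only policy, with any number of price changes, has expected revenue at most $n(J^D-c)$ in one of the two models.*

**Proof of Theorem 4.** Take the linear $q_0$ of Step 1 above, and let $x=q_0(p^\circ)$ for some $p^\circ\in(p^*,\overline p)$. Fix a smooth $\chi$ that equals one on $[0,1/2]$ and has integral zero on $[0,1]$. For a small fixed $\sigma>0$, put $\lambda_\pm:=1\pm\sigma\chi$ and $q_\pm:=q_0/(1\pm\sigma)$.

Define $p_\pm\in(p^*,\overline p)$ by $q_\pm(p_\pm)=x$, and put $\eta_\pm:=2(p_\pm-p^*)>0$. Then $J^D_\pm=p_\pm x$, and the concave quadratic $(p-\eta_\pm)q_\pm(p)$ is maximized at $p_\pm$. Let $g_\pm(p)$ be its shortfall from the maximum, where closed sales have value zero. Expected sales are at most $nx$, so

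$$J^D_\pm-\frac{\text{expected revenue}}{n}\ \ge\ \mathbb E_\pm\int_0^1\lambda_\pm(t)g_\pm(p_t)\,dt .$$

Since $p_+\ne p_-$, the sum $g_++g_-$ is bounded below by a positive constant, also when sales are closed. On $[0,1/2]$ we have $\lambda_+q_+=\lambda_-q_-$, so the price process has the same law there in both models. Add the two inequalities. □

**Remark 3.** In these models, a seller who counts arrivals knows their total up to $O(\sqrt n)$ and sees each response. This is the standard limited-supply problem, in which regret of order $n^{-1/3}$, up to logarithms, is attainable for arbitrary demand (Badanidiyuru et al. 2018).

## 6 Conclusion

When traffic varies, arrival counts and price changes are substitutes in learning the best unconstrained price, and (1) is their rate of exchange. They cease to be substitutes when a scarce stock must be rationed.

The orders in Theorem 2 and Theorem 3(a) are exact. We have not determined the logarithmic factors in Theorem 3(b)–(c), or whether the exact order in Theorem 3(a) is attainable without knowledge of $\beta$.

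## 7 Proofs

**Lemma 1** *(Moments of the score.) In Method C, suppose that $r(p')>r(p)\ge r_0$ and that $n\tau/S$ exceeds a large constant. Put $\theta:=\log(r(p')/r(p))$ and $\bar\theta:=\min\{\theta,1/L\}$. Then $\mathbb ET\ge cL^2\bar\theta$ and $\mathbb ET^2\le C(L+L^4\bar\theta^2)$.*

**Proof of Lemma 1.** Put $\nu:=n\tau/(S6^L)\ge36^L$. At price $p$, the retained count in cell $i$ has a mean $\nu_i\asymp\nu$. Let $\mathcal B$ be the set of cells priced at $p'$. For $u\in[0,\theta]$, put $y_i(u):=\log\nu_i+u\mathbf 1_{[i\in\mathcal B]}$. Let $\mathbb E_u$ refer to counts that, given the design, are independent Poisson variables with means $e^{y_i(u)}$. The actual law corresponds to $u=\theta$, and $\theta\le C$.

Given the design, write $T=F(Y)$ with $Y_i:=\log(1+X_i)$. Each contrast equals $\tanh(Z/2)$, where $Z$ is a difference of two functions of the form $\log\sum_ie^{LY_i}$. There are $2L$ contrasts, so

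$$|F|\le2L,\qquad\sum_i|\partial_iF|\le CL^2,\qquad\sum_{i,i'}|\partial_i\partial_{i'}F|\le CL^3. \tag{8}$$

*Step 1. The noiseless score.* Put $T^\circ(u):=F(y(u))$. For a run $J$ of cells, put

$$\phi(J):=\log\Big(|J|^{-1}\sum_{i\in J}(\nu_i/\nu)^L\Big),$$

so that $|\phi(J)|\le CL$. Let $Z_j:=\phi(J_j^+)-\phi(J_j^-)$, and let $Z'_j$ be the same difference for the other triple. That triple lies wholly on one side of the price change. Hence

$$T^\circ(u)=\sum_{j=1}^L\Big[\tanh\frac{sZ_j+Lu}2-\tanh\frac{sZ_j'}2\Big]. \tag{9}$$

Reversing the $j$-th coin exchanges $Z_j$ and $Z_j'$. At $u=0$, the summands are therefore martingale differences bounded by 2. This gives $\mathbb ET^\circ(0)=0$ and $\mathbb ET^\circ(0)^2\le4L$. Also, (9) gives $|T^\circ(\theta)-T^\circ(0)|\le2L^2\bar\theta$.

*Step 2. The contrasts are moderate on average.* Each of the six parts $J$ of $J_{j-1}$ has $\phi(J)\le\phi(J_{j-1})+\log6$. Consequently,

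$$|Z_j|\le2\phi(J_{j-1})+2\log6-\phi(J_j^+)-\phi(J_j^-).$$

Given the coins, the position of $J_j$ is uniform over $6^L$ consecutive values. The runs $J_j^\pm$ are its translates by $6^{L-j}$ cells. Thus $|\mathbb E\phi(J_j^\pm)-\mathbb E\phi(J_j)|\le CL6^{-j}$. Summing over $j$ and telescoping,

$$\sum_{j=1}^L\mathbb E|Z_j|\le2\,\mathbb E[\phi(J_0)-\phi(J_L)]+CL\le CL.$$

Now $\operatorname{sech}^2(z/2)\ge e^{-|z|}$. For $0\le u\le1/L$, (9) and Jensen's inequality give

$$\frac d{du}\mathbb ET^\circ(u)\ge\frac L2\sum_j\mathbb Ee^{-|Z_j|-1}\ge cL^2.$$

Since $T^\circ$ is increasing, $\mathbb ET^\circ(\theta)\ge cL^2\bar\theta$.

*Step 3. Poisson noise.* Under $\mathbb E_u$, let $E$ be the event that $|Y_i-y_i(u)|\le\nu^{-1/3}$ in every cell. There are at most $2\sqrt\nu$ cells, so $E$ fails with probability at most $C\sqrt\nu\exp(-c\nu^{1/3})$. By (8), $\mathbb E_\theta(T-T^\circ(\theta))^2\le C$. Together with Step 1, this proves the second-moment bound.

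For the mean, we need an error proportional to $\theta$. Differentiating the Poisson probabilities gives

$$\frac d{du}\mathbb E_uT=\mathbb E_u\sum_{i\in\mathcal B}e^{y_i(u)}\big[F(Y^{(i)})-F(Y)\big],$$

where $Y^{(i)}$ results from adding one to $X_i$. On $E$, this addition increases $Y_i$ by $(1+O(\nu^{-1/3}))e^{-y_i(u)}$. By (8), the $i$-th summand is then

$$(1+O(\nu^{-1/3}))\,\partial_iF(Y)+O(L^3/\nu).$$

Sum over the cells, and use (8) again to replace $Y$ by $y(u)$. The contribution of the complement of $E$ is smaller than any power of $1/\nu$. We obtain

$$\frac d{du}\mathbb E_uT=\frac d{du}\mathbb ET^\circ(u)+O(L^3\nu^{-1/3}).$$

At $u=0$, the sign $s$ is independent of the counts and the runs, so $\mathbb E_0T=0$. Integrating gives $\mathbb E_\theta T\ge cL^2\bar\theta-C\theta L^3\nu^{-1/3}$. Since $\theta\le CL\bar\theta$ and $\nu\ge36^L$, the second term is at most half the first when $L$ is large. □

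**Lemma 2** *(Outcomes of a duel.) There are constants $C_1,A$, not depending on $\beta$, such that the following holds for large $n$ and $A\ell\le k_0\le n$. Given the past, a duel that fits within the horizon satisfies the following with probability at least $1-n^{-3}$:*

*(a) if it is decided, the winner has strictly larger revenue;*

*(b) if it is close, then $|\delta|\le16\Delta$;*

*(c) if it is blurred, then $\Delta\le C\ell(k_0m)^{-1/2}$.*

*With arrivals, no duel is blurred.*

**Proof of Lemma 2.** With arrivals, the Poisson tail bound and Hoeffding's inequality give $|\overline D-\delta|\le\Delta$ with the required probability. The claims follow because $w=\Delta$.

With sales only, the block length satisfies $nh\ge\ell$. Put $\zeta^*:=\max_i|\zeta_i|$ and $\Gamma:=\max_i|D_i|$. The $\zeta_i$ are fixed when the duel starts. By Hoeffding's inequality for the signs and Bernstein's inequality for Poisson counts, there is a $C_1=C_1(\overline p)$ such that, with the required probability,

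$$\Big|\frac1k\sum_is_i\zeta_i\Big|\le\gamma\zeta^*,\qquad\max_i|e_i|\le C_1\sqrt{\frac\ell{nh}},\qquad\Big|\frac1k\sum_ie_i\Big|\le C_1\sqrt{\frac\ell{nhk}}.$$

Recall that $nhk=2A\ell^2/\Delta^2$ and $k\ge A\ell$. For large $A$, we therefore have $\gamma\le1/128$, $\gamma\max_i|e_i|\le\Delta/2$ and $|k^{-1}\sum_ie_i|\le\Delta/2$.

By (2), $\zeta^*\le\Gamma+2|\delta|+\max_i|e_i|$. With $\bar\lambda\in[1/2,2]$ the average of the $\lambda_i$, it follows that

$$|\overline D-\delta\bar\lambda|\le w+|\delta|/4.$$

This proves (a). It also gives $|\delta|\le8w$ in an undecided duel, which proves (b).

In a blurred duel, $\gamma\Gamma>\Delta$, and hence $|\delta|\le16\gamma\Gamma$. By (2),

$$\gamma\Gamma\le2\gamma|\delta|+\gamma\zeta^*+\Delta/2\le\tfrac34\gamma\Gamma+\gamma\zeta^*.$$

Thus $\Delta<4\gamma\zeta^*$. Since $\zeta^*\le4\overline p$, this is impossible if $k\ge A\ell/\Delta^2$ and $A$ is large. So $k=k_0$, and (3) gives

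$$\frac{2A\ell^2}{nhk_0}=\Delta^2\le\frac{C\ell h^{2\beta}}{k_0}.$$

Hence $nh^{2\beta+1}\ge c$, that is, $nh\ge cm$. Substituting this into the expression for $\Delta^2$ proves (c). □

The last lemma is a version of the Hellinger-process bound for total variation (Jacod and Shiryaev 2003, Chapter V).

**Lemma 3** *Let a record consist of a seed, finitely many real variables revealed in a fixed order at fixed times, and a point process on $[0,1]$. Let the seed have the same law under $P$ and $P'$. Under $P$, let each variable have conditional density $f(z)=\cos^2(\pi z/2)\mathbf 1_{[|z|\le1]}$ given the past. Under $P'$, let it have conditional density $f(\cdot-u)$, where its shift $u$ is a function of the past. Let the point process have bounded predictable intensities $I$ and $I'$, respectively. Put*

$$H:=2\sum u^2+\frac12\int_0^1(\sqrt I-\sqrt{I'})^2dt.$$

*Then $\mathrm{TV}(P,P')\le1/8+128\,\mathbb E_PH$.*

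**Proof of Lemma 3.** Put $\alpha:=1/128$. Each increment of $H$ is known before the corresponding observation is made. Let $P''$ follow the rules of $P'$ until the accumulated value of $H$ is about to exceed $\alpha$, and the rules of $P$ afterwards. Then $P''$ and $P'$ agree on $\{H<\alpha\}$.

The derivative of $\sqrt f$ has squared $L^2$ norm $\pi^2/4$. Hence, for $|u|\le1/2$,

$$\int\sqrt{f(z)f(z-u)}\,dz\ge1-\pi^2u^2/8\ge e^{-2u^2}.$$

Relative to a unit-rate Poisson process, a point process with intensity $I$ and points $t_j$ contributes the likelihood factor $\prod_jI(t_j)\exp\int(1-I)\,dt$ (Brémaud 1981, Chapter VI). The geometric mean of two such factors is the factor for intensity $\sqrt{II'}$, multiplied by $\exp\{-\frac12\int(\sqrt I-\sqrt{I'})^2dt\}$.

The geometric mean of the densities of $P$ and $P''$ is therefore at least $e^{-\alpha}$ times a probability density. That density is the one obtained by using the normalized geometric mean for each variable, and the geometric mean of the intensities. So the Hellinger affinity of $P$ and $P''$ is at least $e^{-\alpha}$, and

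$$\mathrm{TV}(P,P'')\le\sqrt{1-e^{-2\alpha}}\le1/8.$$

For any event $E$, we conclude that

$$P'(E)\ge P''(E\cap\{H<\alpha\})\ge P(E)-P(H\ge\alpha)-1/8.$$

Markov's inequality completes the proof. □
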